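# Learning the Expected Risk from One Path of a Lévy Process: Symmetrization with a Sharp Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from one path of a Lévy process are not stationary and need not be β-mixing. We determine when their empirical risk converges uniformly to the expected risk, that is, to the unconditional expected loss averaged over the sampling times. Suppose that the losses lie in $[0,1]$, that the sampling times are deterministic, and that no interval $[2^i,2^{i+1})$ contains more than a fraction $1/M$ of them. We prove that, for every Lévy process, the mean uniform error is at most a universal multiple of $\log(2M)$ times the classical worst-case Rademacher complexity on $M$ points. The logarithm cannot be improved. For classes of VC dimension $d$ we obtain the bound $O(\sqrt{d/M}+d\log^2(2M)/M)$, whose first term is optimal in the worst case when $M\ge d$. Convergence for all Lévy processes and all uniform Glivenko–Cantelli classes holds if and only if $M$ can be taken to tend to infinity. For these classes we also obtain a uniform almost sure limit theorem under logarithmic averaging.

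## 1 Introduction

For independent and identically distributed (i.i.d.) samples, risk bounds rest on symmetrization: the mean of the largest gap between empirical and expected risk is at most twice the Rademacher complexity of the function class (Vapnik and Chervonenkis, 1971; Ledoux and Talagrand, 1991). This inequality needs no assumption on the distribution. It turns every complexity estimate, whether for classifiers, kernel machines or neural networks, into a risk bound.

Extensions to dependent samples usually restrict the dependence. Nobel and Dembo (1993), Yu (1994) and Mohri and Rostamizadeh (2008) treated stationary β-mixing sequences. Dagan *et al.* (2019) studied learning under Dobrushin's condition, and Chen *et al.* (2026) found the sharp VC rates in that setting. Adams and Nobel (2010) proved a uniform law, without a rate, for VC classes under stationary ergodic sampling. Rakhlin *et al.* (2015) and Kuznetsov and Mohri (2015) allowed arbitrary processes. Their risk, however, is conditioned on the observed past, and their sequential complexities need not tend to zero for VC classes.

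This paper concerns Lévy processes, which in general satisfy none of those restrictions (Example 2.3).

**Definition 1.1** *A Lévy process is a process $(Z_t)_{t\ge0}$ in $\mathbb R^p$ with $Z_0=0$, with independent and stationary increments, and with right-continuous paths that have left limits.*

The learning problem was posed by Zhang and Tao (2010). A learner observes input-output pairs $Z_t=(\mathbf x_t,\mathbf y_t)$ at times $t_1<\dots<t_N$ on a single path. The class $\mathcal F$ consists of the losses $z\mapsto\ell(g(\mathbf x),\mathbf y)$ of the available predictors $g$.

We describe the sampling by a *design*: a deterministic probability measure $w$ with compact support in $(0,\infty)$. The sample above corresponds to $w=N^{-1}\sum_n\delta_{t_n}$. The empirical risk, the expected risk and the risk error are
$$
\widehat{\mathrm E}_wf=\int f(Z_t)\,w(dt),\qquad \mathrm E_wf=\int \mathrm Ef(Z_t)\,w(dt),\qquad \Phi_w=\sup_{f\in\mathcal F}\big|\widehat{\mathrm E}_wf-\mathrm E_wf\big|. \tag{1}
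$$
Thus $\mathrm E_wf$ measures performance on a new, independent path.

Zhang and Tao (2010) compared $\widehat{\mathrm E}_wf$ with $\mathrm Ef(Z_t)$ at a fixed time $t$, for Lipschitz losses and under conditions on the Lévy measure. They later turned to covering numbers (Zhang and Tao, 2013). The hypotheses of their 2010 convergence theorem imply $N^{-1}\sum_n\mathrm E\|Z_{t_n}-Z_t\|\to0$. In that regime the empirical risk tends to the random value $f(Z_t)$, so the question of when one path reveals an expected risk remains. Their error at any time $t$ differs by at most $\Phi_w$ from the deterministic number $\sup_f|\mathrm E_wf-\mathrm Ef(Z_t)|$. The probabilistic part of the question is therefore to bound $\Phi_w$.

We show that the effective sample size is the number $M$ of dyadic time scales over which the design is spread. For every Lévy process and every countable class of $[0,1]$-valued losses,
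$$
\mathrm E\Phi_w\le C\log(2M)\,\mathcal R_M, \tag{2}
$$
where $\mathcal R_M$ is the classical worst-case Rademacher complexity. The constant does not depend on the dimension, the Gaussian component or the Lévy measure, and the losses may be discontinuous. We also prove that the logarithm in (2) is necessary, and that it disappears from the leading term for VC classes.

For a single function, the role of logarithmic time is known from almost sure limit theory (Lacey and Philipp, 1990; Berkes and Csáki, 2001). It also follows from the maximal correlation inequality of Dembo *et al.* (2001). The contribution here is uniformity over an arbitrary class. The difficulty is that a late observation may retain an exact record of all the early jumps, and a function chosen after seeing the path can exploit this record.

Section 2 gives the properties of Lévy processes that we need. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

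## 2 Lévy Processes

Write $P_uh(z)=\mathrm Eh(z+Z_u)$ and $[n]=\{1,\dots,n\}$. Our substitute for independence of the samples is the freedom to reorder pieces of the path.

Fix an integer $r\ge1$, times $a_j\ge0$ and lengths $\ell_j>0$ for $j\in[L]$, such that $a_j+r\ell_j\le a_{j+1}$ for $j<L$. We call $[a_j,a_j+r\ell_j]$ a *window with $r$ pieces*. Put $s_j=Z_{a_j}$, and for $i\in[r]$ define
$$
W_{j,i}(u)=Z_{a_j+(i-1)\ell_j+u}-Z_{a_j+(i-1)\ell_j}\quad(0\le u\le\ell_j),\qquad Y_{j,i}=W_{j,i}(\ell_j).
$$

**Lemma 2.1** *For each $j$, the pieces $W_{j,1},\dots,W_{j,r}$ are i.i.d. copies of $(Z_u)_{u\le\ell_j}$ and are independent of $s_j$. The joint law of $(s_j,W_{j,1},\dots,W_{j,r})_{j\le L}$ is unchanged if the pieces are permuted within each window. The permutations may be random, provided that they are independent of $Z$.*

*Proof.* The pieces and the increments over the gaps between windows are independent, and the pieces in one window have the same law. Each $s_j$ is the sum of the preceding gap increments and of all $Y_{j',i}$ with $j'<j$. The permutations leave this sum unchanged. □

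The next lemma is an elementary case of the inequality of Dembo *et al.* (2001).

**Lemma 2.2** *For $0<s<t$ and bounded Borel $h$,*
$$
\operatorname{Var}\big(P_{t-s}h(Z_s)\big)\le \mathrm Eh(Z_t)^2/\lfloor t/s\rfloor .
$$

*Proof.* Let $Y_1,\dots,Y_{\lfloor t/s\rfloor}$ be the successive increments of length $s$. The variables $\mathrm E[h(Z_t)\mid Y_i]-\mathrm Eh(Z_t)$ have the same law. They are projections of $h(Z_t)$ onto mutually orthogonal subspaces of $L_2$, so Bessel's inequality applies. □

There is no corresponding decay in total variation.

**Example 2.3** Take a compact perfect subset of $\mathbb R$ that is linearly independent over $\mathbb Q$ (von Neumann, 1928). Let $Z$ be a compound Poisson process of rate one whose jumps have an atomless law on this set. The value $Z_t$ then determines the set of jumps made up to time $t$.

For $s<t$, the jumps of $Z_s$ are among those of $Z_t$. Under the product of the two marginal laws, the two sets of jumps are almost surely disjoint. Hence the joint law and the product law are at total variation distance at least $1-e^{-s}$, however large $t$ is. No spacing of the observations makes this process β-mixing. The same argument shows that its Dobrushin coefficient is at least one.

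## 3 Main Results

Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line. We call $J_i=[2^i,2^{i+1})$, $i\in\mathbb Z$, an *octave*. For a design $w$, define
$$
\pi_i=w(J_i),\qquad M=M(w)=\Big\lfloor \frac1{\max_i\pi_i}\Big\rfloor,\qquad v=\sum_i\pi_i^2\le\frac1M. \tag{3}
$$
With independent uniform signs $\sigma_i$, let
$$
\mathcal R_m=\sup_{z_1,\dots,z_m}\mathrm E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(z_i)\Big|. \tag{4}
$$
We always assume (A1). We assume (A2) only where stated.

**(A1)** $\mathcal F$ is a countable class of Borel functions from $\mathbb R^p$ to $[0,1]$.

**(A2)** For some $d\ge1$, every probability measure $Q$ and every $\epsilon\in(0,1]$, the class $\mathcal F$ contains an $\epsilon$-net in $L_2(Q)$ with at most $(2/\epsilon)^d$ elements.

**Remark:**

(i) Countability serves only to make suprema measurable.

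(ii) A class of VC dimension or pseudo-dimension $V\ge1$ satisfies (A2) with $d=CV$ (Haussler, 1995).

(iii) Time-dependent losses $f(t,z)$ are included, because $(t,Z_t)$ is a Lévy process.

### 3.1 Risk Bounds

Although the process may never forget its beginning, a class of small complexity cannot detect this memory.

**Lemma 3.1** *For every Lévy process, every integer $k\ge1$ and all $t\ge4^ks>0$,*
$$
\mathrm E\sup_{f\in\mathcal F}\big|\mathrm E[f(Z_t)\mid Z_s]-\mathrm Ef(Z_t)\big|\le 11\,\mathcal R_k. \tag{5}
$$

The closest earlier results concern the decay of the noise semigroup for functions with values in $K$-convex Banach spaces (Pisier, 1982; Mendel and Naor, 2014). Our proof is elementary and handles many windows at once, which is what yields the main theorem.

**Theorem 3.2** *Under (A1), for every Lévy process and every design,*
$$
\mathrm E\Phi_w\le C\min\Big\{\log(2M)\,\mathcal R_M,\ \mathcal R_{\lfloor\sqrt M\rfloor}\Big\}. \tag{6}
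$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, the same bound holds for $\Phi_w$ itself after each $\mathcal R_m$ is replaced by $\mathcal R_m+\sqrt{\log(2/\delta)/m}$.*

The excess expected risk of an empirical risk minimizer is at most $2\Phi_w$. Hence every worst-case Rademacher estimate for i.i.d. samples gives a learning guarantee from one Lévy path. Under (A2), the leading term has no logarithm.

**Theorem 3.3** *Under (A1) and (A2), for every Lévy process and every design,*
$$
\mathrm E\Phi_w\le C\Big(\sqrt{dv}+\frac{d\log^2(2M)}{M}\Big). \tag{7}
$$
*With probability at least $1-\delta$, the same bound holds for $\Phi_w$ with $d+\log(1/\delta)$ in place of $d$.*

The following lower bounds match the logarithm in (6) and the leading term in (7).

**Theorem 3.4**

*(i) Let $M\ge2$, and let $w$ be uniform on $\{2,4,\dots,2^M\}$. In a dimension depending on $M$, there are a compound Poisson process with drift and a finite class satisfying (A1) such that*
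$$
\mathrm E\Phi_w\ge\frac13\qquad\text{and}\qquad\mathcal R_M\le\frac C{\log M}. \tag{8}
$$

*(ii) Let $d\ge1$ be an integer, let $Z$ be standard Brownian motion in $\mathbb R^{2^d}$, and let $\mathcal F=\{\mathbf 1_{\{z_j>0\}}:j\in[2^d]\}$. This class satisfies (A2) and has VC dimension at most $d$. For every design,*
$$
\mathrm E\Phi_w\ge c\min\{\sqrt{dv},\,Mv\}. \tag{9}
$$

Thus the best factor in (2) has order exactly $\log(2M)$. Moreover, for each design with $d\log^4(2M)\le vM^2$, the worst mean error over all Lévy processes and all classes satisfying (A2) has order $\sqrt{dv}$. For $t_n=2^n$ we have $M=N$ and $v=1/N$, so this is the i.i.d. rate $\sqrt{d/N}$.

### 3.2 Convergence Analysis

We call $\mathcal F$ *uniform Glivenko–Cantelli* if $\mathcal R_m\to0$. This is the usual condition for distribution-free uniform convergence on i.i.d. samples.

**Theorem 3.5** *For a sequence of designs $w_N$, the following are equivalent.*

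*(i) $M(w_N)\to\infty$.*

*(ii) $\mathrm E\Phi_{w_N}\to0$ for every Lévy process and every uniform Glivenko–Cantelli class satisfying (A1).*

*(iii) $\Phi_{w_N}\to0$ in probability for the single function $\mathbf 1_{\{z>0\}}$ and some nondegenerate symmetric stable process on $\mathbb R$.*

Large or frequent jumps are therefore no obstacle for bounded losses, whereas a poor design is. For equally spaced times $t_n=n$ we have $M\le4$, and convergence fails even for Brownian motion. In particular, bounds that vanish with $N$ regardless of the dependence, as stated for the risk (1) by Lauer (2023), need further hypotheses.

**Corollary 3.6** *Let $Z$ be any Lévy process, and let $\mathcal F$ be a uniform Glivenko–Cantelli class of functions $f(t,z)$ satisfying (A1). Almost surely, as $T\to\infty$,*
$$
\sup_{f\in\mathcal F}\Big|\frac1{\log T}\int_1^T\big(f(t,Z_t)-\mathrm Ef(t,Z_t)\big)\frac{dt}t\Big|\longrightarrow0. \tag{10}
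$$
*Under (A2), the left side is almost surely $O(\sqrt{\log\log T/\log T})$. Both statements also hold for the integral over $[1/T,1]$.*

For example, if $Z$ is strictly $\alpha$-stable and $f(t,z)=g(t^{-1/\alpha}z)$, then (10) recovers the fixed-time risks $\mathrm Eg(Z_1)$, uniformly in $g$, from one path.

## 4 Proofs of Lemmas and Theorems

Let $\varphi(z)=(f(z))_{f\in\mathcal F}$, and let $\|\cdot\|$ now denote the supremum norm over $\mathcal F$. Expectations of such vectors are taken coordinatewise.

### 4.1 Proof of Lemma 3.1

We begin with some standard properties of $\mathcal R_m$.

**Lemma 4.1** *The sequence $\mathcal R_m$ is nonincreasing, and $\sup_z\|\varphi(z)\|\le\sqrt{2m}\,\mathcal R_m$. Given finitely many $c_i\ge0$, put $A=\max\{\sum_ic_i,\ m\max_ic_i\}$. For fixed points $z_i$ and independent random points $X_i$,*
$$
\mathrm E\Big\|\sum_ic_i\sigma_i\varphi(z_i)\Big\|\le A\mathcal R_m,\qquad \mathrm E\Big\|\sum_ic_i\big(\varphi(X_i)-\mathrm E\varphi(X_i)\big)\Big\|\le2A\mathcal R_m. \tag{11}
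$$

*Proof.* By homogeneity assume $A=1$. The first expectation is convex in $(c_i)$. A vertex of the polytope $\{0\le c_i\le1/m,\ \sum_i c_i\le1\}$ has at most $m$ nonzero entries, all equal to $1/m$. Adding terms to a Rademacher sum does not decrease its mean norm, so the first inequality follows. The second follows from the first by the usual symmetrization.

Taking $m'\ge m$ equal coefficients gives $\mathcal R_{m'}\le\mathcal R_m$. Taking equal points in (4), and using Khintchine's inequality $\mathrm E|\sum_{i\le m}\sigma_i|\ge\sqrt{m/2}$, gives the bound on $\|\varphi(z)\|$. □

Fix an integer $k\ge1$, and set $q=4^k$ and $R=2^k$. Consider times $0\le a_j<b_j<c_j$, $j\in[L]$, and put $\ell_j=b_j-a_j$. Assume that
$$
c_j\ge a_j+q\ell_j\quad(j\le L),\qquad a_{j+1}\ge a_j+2qR\ell_j\quad(j<L). \tag{12}
$$
The effect of the increment over $[a_j,b_j]$ on the prediction for time $c_j$ is
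$$
X_j=P_{c_j-b_j}\varphi(Z_{b_j})-P_{c_j-a_j}\varphi(Z_{a_j}).
$$
Let $\omega_j\ge0$ be weights with sum $\Omega$ and maximum $\omega_*$. Let $\varepsilon$ be uniform on $\{\pm1\}^q$, and let $I_1,\dots,I_L$ be independent and uniform on $[q]$, independently of $Z$. Define
$$
\Gamma=\sup_{u_1,\dots,u_L}\ \mathrm E_I\Big\|\sum_j\omega_j\,\mathrm E_\varepsilon\big[\varepsilon_{I_j}\varphi(u_j(\varepsilon))\big]\Big\|, \tag{13}
$$
where the supremum is over all maps $u_j:\{\pm1\}^q\to\mathbb R^p$. The next lemma reduces the problem to this quantity, which does not involve the process.

**Lemma 4.2** *Under (12), $\ \mathrm E\|\sum_j\omega_jX_j\|\le2\Gamma+4\Omega\mathcal R_R$.*

*Proof.* Use windows that start at $a_j$ and have $2qR$ pieces of length $\ell_j$. Let $\zeta_j$ be a copy of $Z_{c_j-a_j-q\ell_j}$, independent of everything else. For an array $y=(y_i^+,y_i^-)_{i\le q}$ of $q$ pairs of points, put
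$$
\Lambda_{j,i}(y)=\mathrm E_{\varepsilon,\zeta_j}\Big[\varepsilon_i\,\varphi\Big(s_j+\zeta_j+\sum_{l=1}^qy_l^{\varepsilon_l}\Big)\Big].
$$
In window $j$, form $R$ arrays $y^{j,1},\dots,y^{j,R}$. In each of them the entry $y_1^+$ is $Y_{j,1}$. The other $R(2q-1)$ entries are increments $Y_{j,i}$ with distinct indices $i\ge2$.

Given $(s_j,Y_{j,1})$, these arrays are i.i.d. Separating the cases $\varepsilon_1=1$ and $\varepsilon_1=-1$ gives
$$
\mathrm E\big[\Lambda_{j,1}(y^{j,r})\mid s_j,Y_{j,1}\big]=X_j/2.
$$
For fixed $\varepsilon$ and $\zeta_j$, the $R$ arguments of $\varphi$ are conditionally i.i.d. Jensen's inequality and (11) therefore give
$$
\mathrm E\Big\|\frac{X_j}2-\frac1R\sum_{r=1}^R\Lambda_{j,1}(y^{j,r})\Big\|\le2\mathcal R_R .
$$
By the triangle inequality,
$$
\mathrm E\Big\|\sum_j\omega_jX_j\Big\|\le4\Omega\mathcal R_R+2\max_r\mathrm E\Big\|\sum_j\omega_j\Lambda_{j,1}(y^{j,r})\Big\|.
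$$

Fix $r$. Exchanging the first pair of $y^{j,r}$ with its $I_j$-th pair permutes the pieces of window $j$, and it turns $\Lambda_{j,1}$ into $\Lambda_{j,I_j}$. By Lemma 2.1, the last expectation equals $\mathrm E\|\sum_j\omega_j\Lambda_{j,I_j}(y^{j,r})\|$. Condition on $Z$, and move the expectation over the $\zeta_j$ outside the norm by Jensen's inequality. What remains has the form (13), so it is at most $\Gamma$. □

We now turn the random indices in (13) into independent signs. The device is a randomized form of the argument of Assouad (1983) that relates the VC dimension of a class to that of its dual.

**Lemma 4.3** *For every integer $m\ge1$, $\ \Gamma\le(\Omega+m\omega_*/k)\mathcal R_m+\sqrt2\,\Omega\mathcal R_R$.*

*Proof.* Fix the maps $u_j$. For each $j$, draw an independent $k\times q$ matrix of uniform signs, with rows $\varepsilon^{j,1},\dots,\varepsilon^{j,k}$. Let $\sigma'_j\in\{\pm1\}^k$ be its $I_j$-th column. By Jensen's inequality, the expectation in (13) is at most
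$$
\mathrm E\Big\|\sum_j\sum_{l=1}^k\frac{\omega_j}k\,\sigma'_{j,l}\,\varphi\big(u_j(\varepsilon^{j,l})\big)\Big\|. \tag{14}
$$

Condition on the matrices. The points $u_j(\varepsilon^{j,l})$ are then fixed and the vectors $\sigma'_j$ are independent. The law of $\sigma'_j$ is the empirical distribution of the $q$ columns of the $j$-th matrix. Averaged over that matrix, its total variation distance from the uniform law on $\{\pm1\}^k$ is at most
$$
\tfrac12\,2^k\sqrt{2^{-k}/q}=\tfrac12R^{-1/2}.
$$
Couple each $\sigma'_j$ optimally with a uniform vector $\sigma_j$, independently over $j$ given the matrices. Replacing $\sigma'$ by $\sigma$ changes (14) by at most
$$
\Omega R^{-1/2}\sup_z\|\varphi(z)\|\le\sqrt2\,\Omega\mathcal R_R.
$$
After this replacement, the first inequality of (11) applies conditionally on the matrices. Its coefficients have sum $\Omega$ and maximum $\omega_*/k$. □

The two lemmas show that, under (12),
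$$
\mathrm E\Big\|\sum_j\omega_jX_j\Big\|\le2\Big(\Omega+\frac{m\omega_*}k\Big)\mathcal R_m+7\Omega\mathcal R_{2^k}. \tag{15}
$$

*Proof of Lemma 3.1.* Apply (15) with $L=1$, $(a_1,b_1,c_1)=(0,s,t)$, $\omega_1=1$ and $m=k$. □

### 4.2 Proof of Theorem 3.2

**Reduction to separated times.** In each octave with $\pi_i>0$, draw a time $\tau_i$ from $w(\cdot\mid J_i)$, independently of $Z$. The mean of the random design $\sum_i\pi_i\delta_{\tau_i}$ is $w$. By Jensen's inequality, it suffices to bound the error for each fixed choice of the $\tau_i$.

We treat even and odd $i$ separately, at the cost of a factor two. It then suffices to bound
$$
\Delta=\mathrm E\Big\|\sum_{n=1}^Nw_n\big(\varphi(Z_{t_n})-\mathrm E\varphi(Z_{t_n})\big)\Big\|
$$
under the conditions
$$
t_{n+1}\ge2t_n>0,\qquad0<w_n\le1/M,\qquad\sum_nw_n\le1,\qquad\sum_nw_n^2\le v. \tag{16}
$$

Set $t_n=0$ for $n\le0$. For an even lag $K=2k$, let $V_{n,K}=P_{t_n-t_{n-K}}\varphi(Z_{t_{n-K}})$. Define
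$$
\begin{aligned}
\Delta^{\rm short}_K&=\mathrm E\Big\|\sum_nw_n\big(\varphi(Z_{t_n})-V_{n,K}\big)\Big\|,\\
\Delta^{\rm mid}_K&=\mathrm E\Big\|\sum_nw_n\big(V_{n,K}-V_{n,2K}\big)\Big\|,\\
\Delta^{\rm long}_K&=\mathrm E\Big\|\sum_nw_n\big(V_{n,K}-\mathrm E\varphi(Z_{t_n})\big)\Big\|.
\end{aligned}
$$

**Long lags.** The terms with $n\le K$ vanish. For the others, $t_n\ge4^kt_{n-K}$, so Lemma 3.1 gives
$$
\Delta^{\rm long}_K\le11\mathcal R_k. \tag{17}
$$

**Intermediate lags.** Again only $n>K$ contribute. Split these indices into residue classes modulo $3K$. Within a class, assign to $n$ the times $(a,b,c)=(t_{n-2K},t_{n-K},t_n)$ and the weight $w_n$. We have $c\ge qb\ge a+q(b-a)$. If the class contains $n+3K$, then the next window starts at $t_{n+K}$, and
$$
a+2qR(b-a)\le2^{3k+1}b\le2^{2K}b\le t_{n+K}.
$$
So (12) holds. Apply (15) with $m=M$, and sum over the $3K=6k$ classes. Their weights $\Omega$ add up to at most one, and hence
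$$
\Delta^{\rm mid}_K\le14\mathcal R_M+7\mathcal R_{2^k}. \tag{18}
$$
Here the factor $1/k$ in (15) cancels the number of residue classes.

**Short lags.** Split the indices modulo $2K$. Within a class, assign to $n$ the window that starts at $t_{n-K}$ and has $R=2^k$ pieces of length $t_n-t_{n-K}$. This window ends by time $Rt_n$. The next one, if there is one, starts at $t_{n+K}\ge Rt_n$.

After renumbering, the sum over the class is $\sum_j\omega_j(\varphi(s_j+Y_{j,1})-P_{\ell_j}\varphi(s_j))$. By Lemma 2.1, we may replace $Y_{j,1}$ by $Y_{j,I_j}$, with independent $I_j$ that are now uniform on $[R]$. Put $\bar\varphi_j=R^{-1}\sum_i\varphi(s_j+Y_{j,i})$. Applying (11) first given $Z$, and then given $s_j$, yields
$$
\mathrm E\Big\|\sum_j\omega_j\big(\varphi(s_j+Y_{j,I_j})-\bar\varphi_j\big)\Big\|\le2\Big(\Omega+\frac mM\Big)\mathcal R_m,\qquad \mathrm E\|\bar\varphi_j-P_{\ell_j}\varphi(s_j)\|\le2\mathcal R_R.
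$$
Summing over the classes, we obtain for every $m\ge1$
$$
\Delta^{\rm short}_K\le2\Big(1+\frac{2Km}M\Big)\mathcal R_m+2\mathcal R_{2^k}. \tag{19}
$$

**Combining the estimates.** With $k=m=\lfloor\sqrt M\rfloor$, (17) and (19) give $\Delta\le23\mathcal R_m$. This is the second bound in (6).

For the first bound, put
$$
k_0=4\lceil\log_2(2M)\rceil,\qquad K_r=2^{r+1}k_0,\qquad r_*=\lceil\log_2M\rceil .
$$
Then $2^{k_0}\ge16M^4$ and $K_{r_*}/2\ge M$. Telescoping gives
$$
\Delta\le\Delta^{\rm short}_{K_0}+\sum_{r=0}^{r_*-1}\Delta^{\rm mid}_{K_r}+\Delta^{\rm long}_{K_{r_*}}. \tag{20}
$$
By (17)–(19) with $m=M$, the right side is at most $C\log(2M)\mathcal R_M$.

**High probability.** Take $n=\lceil1/\delta\rceil$ independent copies of $Z$. Together they form a Lévy process in $\mathbb R^{pn}$. Let $\mathcal F'$ consist of the functions $(z^1,\dots,z^n)\mapsto f(z^i)$, with $f\in\mathcal F$ and $i\in[n]$. Its risk error is the maximum of $n$ independent copies of $\Phi_w$.

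Changing one sign changes the inner supremum in (4) by at most $2/m$. By the bounded differences inequality, that supremum is sub-Gaussian about its mean with variance factor $1/m$. Therefore
$$
\mathcal R_m(\mathcal F')\le\mathcal R_m+\sqrt{2\log n/m}.
$$
Let $A>0$ be any upper bound on the mean risk error of $\mathcal F'$, and let $\rho=\mathrm P(\Phi_w>2A)$. Markov's inequality gives $(1-\rho)^n\ge1/2$, so $\rho\le(\log2)/n\le\delta$. Applying (6) to $\mathcal F'$ supplies the required $A$. □

### 4.3 Proof of Theorem 3.3

We use three standard results (Ledoux and Talagrand, 1991; Boucheron *et al.*, 2013).

* *Dudley's bound.* Under (A2), $\mathcal R_m\le C\sqrt{d/m}$. In particular, $\mathcal R_{2^k}\le C\sqrt d/M^2$ for $k\ge k_0$.
* *Contraction.* If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $\mathrm E\sup_x|\sum_i\sigma_i\psi(x_i)|\le2L\,\mathrm E\sup_x|\sum_i\sigma_ix_i|$, where $x$ ranges over any bounded set of vectors.
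* *Bernstein's maximal inequality.* Suppose that each of $U_1,\dots,U_n$ has variance at most $\tau^2$ and is a sum of independent centered variables bounded by $b$. Then $\mathrm E\max_i|U_i|\le C(\tau\sqrt{\log2n}+b\log2n)$.

We keep the setting (16) and improve the estimates of the terms in (20).

**Lemma 4.4** *Assume (A2), $k\ge k_0$, $\omega_*\le1/M$ and $0<\Omega\le1$. Then*
$$
\Gamma\le\frac{2\Omega}M+\frac{Cd\log(2M)}{kM}.
$$

*Proof.* Fix the maps $u_j$, and write $\hat f_j(i)=\mathrm E_\varepsilon[\varepsilon_if(u_j(\varepsilon))]$. Bessel's inequality gives $\sum_i\hat f_j(i)^2\le1$.

Let $Q$ be the mixture of the laws of $u_j(\varepsilon)$ with weights $\omega_j/\Omega$. Choose a $(1/M)$-net in $L_2(Q)$ with at most $(2M)^d$ elements. If $g$ is a net element nearest to $f$, then
$$
\Big|\sum_j\omega_j\hat f_j(I_j)\Big|\le\frac{2\Omega}M+\frac{U_g}M,\qquad U_g=\sum_jM\omega_j\,\mathbf 1\{|\hat g_j(I_j)|>1/M\}.
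$$
The events in $U_g$ are independent, and each has probability at most $M^2/q$. Let $\lambda=k\log2$. Since $e^{\lambda x}-1\le xe^\lambda$ for $x\in[0,1]$,
$$
\mathrm Ee^{\lambda U_g}\le\exp(M^3e^\lambda/q)=\exp(M^32^{-k})\le e.
$$
It follows that $\mathrm E\max_gU_g\le(1+d\log(2M))/\lambda$. □

Use Lemmas 4.2 and 4.4 on the $6k$ residue classes that led to (18). This gives $\Delta^{\rm mid}_{K_r}\le Cd\log(2M)/M$ for every $r$.

Next apply the same two lemmas to a single window with $a_1=0$, weight $1/M$ and $k=K_{r_*}/2\ge M$. After multiplication by $M$, this bounds the left side of (5) by $Cd\log(2M)/M$. The same bound therefore holds for $\Delta^{\rm long}_{K_{r_*}}$.

All the terms of (20) except the first thus add up to at most $Cd\log^2(2M)/M$. The first term is the subject of the next lemma.

**Lemma 4.5** *Under (A2) and (16), $\ \Delta^{\rm short}_{K_0}\le C(\sqrt{dv}+dK_0^2/M)$.*

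*Proof.* Write $K=K_0$ and $R=2^{k_0}$. Divide the indices into the blocks $G_j=\{n\le N:jK<n\le(j+1)K\}$, $j\ge0$. It suffices to treat the nonempty blocks with $j$ in one residue class modulo $3$, and all sums over $j$ below run over these.

To block $j$ assign the window that starts at $a_j=t_{(j-1)K}$ and has $R$ pieces of length $\ell_j=t_{\max G_j}-a_j$. If block $j+3$ is nonempty, then $a_{j+3}\ge2^Kt_{(j+1)K}\ge a_j+R\ell_j$, so Lemma 2.1 applies. For a path $x$ on $[0,\ell_j]$ and a bounded function $h$, put
$$
H_j(h,x)=\sum_{n\in G_j}w_n\Big[h\big(s_j+x(t_n-a_j)\big)-P_{t_n-t_{n-K}}h\big(s_j+x(t_{n-K}-a_j)\big)\Big].
$$
By Lemma 2.1, the quantity to be bounded is $\mathrm E\sup_f|\sum_jH_j(f,W_{j,I_j})|$, with independent $I_j$ uniform on $[R]$.

*The variance of a block.* Condition on $s_j$. Let $\xi_n$ be the bracket in $H_j(h,W_{j,1})$, and let $\alpha_n^2=P_{t_n-a_j}(h^2)(s_j)$. Then $\mathrm E\xi_n=0$ and $\mathrm E\xi_n^2\le\alpha_n^2$.

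For $n'<n$ in $G_j$ we have $n-K<n'$. The conditional expectation of $\xi_n$ given the path up to time $t_{n'}$ is therefore a martingale increment. Its second moment is at most the variance of $P_{t_n-t_{n'}}h(Z_{t_{n'}})$. Since $(t_n-a_j)/(t_{n'}-a_j)\ge2^{n-n'}$, Lemma 2.2 bounds this variance by $2^{n'-n}\alpha_n^2$. Hence $|\mathrm E\xi_n\xi_{n'}|\le2^{-|n-n'|/2}\alpha_n\alpha_{n'}$, and
$$
\mathrm E\big[H_j(h,W_{j,1})^2\mid s_j\big]\le C\sum_{n\in G_j}w_n^2\,P_{t_n-a_j}(h^2)(s_j). \tag{21}
$$

*Averages over the pieces.* Let $\mathcal H=\{f-g:f\in\mathcal F,\ g\in\mathcal F\cup\{0\}\}$. Define
$$
\eta_1=\sum_j\sup_{f\in\mathcal F}\Big|\frac1R\sum_iH_j(f,W_{j,i})\Big|,
$$
$$
\eta_2=\sum_j\sup_{h\in\mathcal H}\Big|\frac1R\sum_iH_j(h,W_{j,i})^2-\mathrm E[H_j(h,W_{j,1})^2\mid s_j]\Big|.
$$
Given $s_j$, the pieces are i.i.d. By Jensen's inequality and the triangle inequality, the class $\{H_j(f,\cdot):f\in\mathcal F\}$ has Rademacher complexity at most $2\mathcal R_R\sum_{n\in G_j}w_n$ on any $R$ paths. Also $|H_j(h,x)|\le2$ for $h\in\mathcal H$. Symmetrization, followed for $\eta_2$ by contraction, gives
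$$
\mathrm E\eta_1+\mathrm E\eta_2\le C\mathcal R_R\le C\sqrt d/M^2. \tag{22}
$$

*Chaining.* Condition on $Z$, and consider the linear functional
$$
U(h)=\sum_j\Big(H_j(h,W_{j,I_j})-\frac1R\sum_iH_j(h,W_{j,i})\Big).
$$
Let $Q_1$ be the mixture of the laws $P_{t_n-a_j}(s_j,\cdot)$, $n\in G_j$, with weights proportional to $w_n^2$. Let $Q_2$ be the mixture of all the point masses and transition laws that occur in the functionals $H_j(\cdot,W_{j,i})$, with weights proportional to $w_n$. Put $Q=(Q_1+Q_2)/2$.

For $h\in\mathcal H$, the summands of $U(h)$ are independent, centered and bounded by $4K/M$. From (21) and the definition of $Q_2$,
$$
\operatorname{Var}U(h)\le Cv\|h\|_{L_2(Q)}^2+\eta_2,\qquad|U(h)|\le8R\|h\|_{L_2(Q)}. \tag{23}
$$

For $l\ge0$, let $\epsilon_l=2^{1-2^l}$, and choose an $\epsilon_l$-net of $\mathcal F$ in $L_2(Q)$ with at most $2^{d2^l}$ elements. Let $f_l$ be a net element nearest to $f$, and set $f_{-1}=0$ and $\epsilon_{-1}=1$. Stop at the first $l_*$ with $2^{l_*}\ge K$. Then $\epsilon_{l_*}\le2/R^2$, so (23) gives $|U(f-f_{l_*})|\le16/R\le1/M$.

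The difference $f_l-f_{l-1}$ has norm at most $2\epsilon_{l-1}$ and ranges over at most $2^{2d2^l}$ functions. Bernstein's maximal inequality now gives
$$
\begin{aligned}
\mathrm E_I\sup_f|U(f)|&\le\frac1M+C\sum_{l=0}^{l_*}\Big[\big(\epsilon_{l-1}\sqrt v+\sqrt{\eta_2}\big)\sqrt{d2^l}+\frac{Kd2^l}M\Big]\\
&\le C\Big(\sqrt{dv}+\sqrt{dK\eta_2}+\frac{dK^2}M\Big).
\end{aligned}
$$
Add $\eta_1$, take the expectation over $Z$, and use (22). □

*Proof of Theorem 3.3.* The preceding estimates and (20) prove (7). The class $\mathcal F'$ of Section 4.2 satisfies (A2) with $d+\log_2n$ in place of $d$. The argument with independent copies therefore gives the high-probability statement. □

### 4.4 Proof of Theorem 3.4

*Proof of (i).* Let $Z_t=(t,N_t^1,\dots,N_t^p)$, where the $N^x$ are independent Poisson processes of rate $\theta=2^{-M-4}$ and $p$ will be large. Put $\lambda=\theta p$ and $\mathsf h_n=\sum_{k\le n}1/k$. For $z=(t,z_1,\dots,z_p)$, let $S(z)=\{x\in[p]:z_x>0\}$.

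The class is indexed by the sequences $B=(B_1,\dots,B_M)$ of subsets of $[p]$ with $|B_m|\ge\lambda2^{m-1}$. If $t=2^n$ for some $n\in[M]$ and $|S(z)|\le\lambda2^n$, set
$$
f_B(z)=\frac1{\mathsf h_M}\sum_{m=1}^n\frac1{n-m+1}\,\frac{|B_m\cap S(z)|}{|B_m|}. \tag{24}
$$
Otherwise set $f_B(z)=0$. These functions take values in $[0,1]$.

*The risk error is large.* For $n\le M$ we have $\mathrm P(N^x_{2^n}>0)\le\theta2^M=1/16$. Thus $\mathrm E_wf_B\le1/16$ for every $B$.

We also have $\theta2^{n-1}<1-e^{-\theta2^n}<\theta2^n$. By the law of large numbers, with probability tending to one as $p\to\infty$,
$$
\lambda2^{n-1}\le|S(Z_{2^n})|\le\lambda2^n\qquad\text{for all }n\in[M].
$$
On this event choose $B_m=S(Z_{2^m})$. These sets increase with $m$, so $f_B(Z_{2^n})=\mathsf h_n/\mathsf h_M\ge n/M$. Therefore $\Phi_w\ge1/2-1/16$ on the event, and $\mathrm E\Phi_w\ge1/3$ for large $p$.

*The Rademacher complexity is small.* Fix $M$ points, and discard those that do not meet the conditions for (24). A remaining point $z^i$ has time coordinate $2^{n_i}$ and a set $S_i=S(z^i)$ with $|S_i|\le\lambda2^{n_i}$. Then
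$$
\mathsf h_M\sum_i\sigma_if_B(z^i)=\sum_{m=1}^M\frac1{|B_m|}\sum_{x\in B_m}\xi_m(x),\qquad \xi_m(x)=\sum_{i:\,n_i\ge m}\frac{\sigma_i\mathbf 1\{x\in S_i\}}{n_i-m+1}. \tag{25}
$$
Fix $m$, write $k_i=n_i-m+1$, and define
$$
A=A_m=\max\Big\{1,\ \max_{k\ge1}\frac{\#\{i:1\le k_i\le k\}}k\Big\}.
$$
Summing over dyadic ranges gives $\sum_{i:k_i\ge k}k_i^{-2}\le4A/k$.

Let $D_k$ be the set of $x$ for which the least positive $k_i$ with $x\in S_i$ equals $k$. Then $|D_k|\le Ak2^k\cdot\lambda2^{m-1}$, and $\xi_m$ vanishes outside $\bigcup_kD_k$. For $x\in D_k$, Hoeffding's inequality gives $\mathrm P(|\xi_m(x)|>u)\le2e^{-ku^2/(8A)}$.

For every admissible $B_m$,
$$
\frac1{|B_m|}\sum_{x\in B_m}|\xi_m(x)|\le\int_0^\infty\min\Big\{1,\frac{\#\{x:|\xi_m(x)|>u\}}{\lambda2^{m-1}}\Big\}\,du .
$$
The right side does not depend on $B_m$. Since $2Ak2^k\le(4A)^k$, its expectation is at most
$$
\int_0^\infty\min\Big\{1,\sum_{k\ge1}\big(4Ae^{-u^2/(8A)}\big)^k\Big\}du\le\int_0^\infty\min\big\{1,8Ae^{-u^2/(8A)}\big\}du\le CA^{3/4}.
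$$

It remains to sum over $m$. Let $u\ge1$. If $A_m>u$, then some integer interval starting at $m$ contains more than $u$ of the $n_i$ per element. Choosing such intervals greedily from the left covers all these $m$ by disjoint intervals. Hence $\#\{m:A_m>u\}\le M/u$, and integration gives $\sum_{m\le M}A_m^{3/4}\le4M$. By (25), $\mathcal R_M\le C/\mathsf h_M\le C/\log M$. □

*Proof of (ii).* The class has $2^d$ elements, which gives (A2) and the bound on its VC dimension. For each coordinate $Z^j$, define the standard normal variable
$$
G^j=\frac1\tau\sum_i\pi_i2^{-i/2}Z^j_{2^i},\qquad\tau^2=\sum_{i,l}\pi_i\pi_l2^{-|i-l|/2}\le6v .
$$
For $t\in J_i$, the correlation $\rho_t$ between $Z_t^j$ and $G^j$ is at least $\pi_i/\sqrt{12v}$. The function $g\mapsto\mathrm P(Z_t^j>0\mid G^j=g)-1/2$ is odd, and it is at least $c\min\{1,\rho_tg\}$ for $g\ge0$.

Condition on all the $G^j$, and select a coordinate that attains $G_*=\max_j|G^j|$. Jensen's inequality gives
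$$
\mathrm E\Phi_w\ge c\,\mathrm E\sum_i\pi_i\min\{1,\pi_iG_*/\sqrt v\}.
$$
The $G^j$ are independent, so $G_*\ge c\sqrt d$ with probability at least $1/2$. Since $M\pi_i\le1$, the right side is at least $c\sum_i\pi_i^2\min\{M,\sqrt{d/v}\}$. This is (9). □

### 4.5 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* The second bound in (6) shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and let $0<s\le t$. By symmetry and independence of the increments,
$$
\operatorname{Cov}\big(\mathbf 1_{\{Z_s>0\}},\mathbf 1_{\{Z_t>0\}}\big)=\tfrac14\,\mathrm P\big(|Z_s|>|Z_t-Z_s|\big).
$$
This is nonnegative, and by scaling it is at least $1/8$ when $t\le2s$. Integrating against $w\otimes w$ gives $\mathrm E\Phi_w^2\ge v/8\ge(\max_i\pi_i)^2/8$. Since $\Phi_w\le1$, convergence in probability forces $\max_i\pi_i\to0$, which is (i). □

*Proof of Corollary 3.6.* Let $T=2^M$. The design $dt/(t\log T)$, on $[1,T]$ or on $[1/T,1]$, gives mass $1/M$ to each of $M$ octaves. Apply Theorem 3.2 with $\delta=M^{-2}$, and use the Borel–Cantelli lemma. Almost surely, for all large $M$, the error is at most $C(\mathcal R_m+\sqrt{\log M/m})$ with $m=\lfloor\sqrt M\rfloor$, and this tends to zero.

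Under (A2), Theorem 3.3 gives $O(\sqrt{\log M/M})$ in the same way. Finally, moving $T$ within $[2^M,2^{M+1}]$ changes the error by at most $2/M$. □

## 5 Conclusion

For bounded losses and deterministic sampling, one path of any Lévy process, observed evenly over $M$ octaves, obeys the worst-case Rademacher risk bound for $M$ i.i.d. samples up to a factor of order $\log M$. This factor is necessary for general classes and is absent from the leading term for VC classes. The sampling times alone decide whether distribution-free convergence holds.

Every time used in the proofs of the upper bounds is an integer combination of sampling times. Theorems 3.2 and 3.3 therefore also hold for arbitrary random walks in $\mathbb R^p$, with designs supported on the positive integers. Unbounded losses, and sampling times chosen after observing part of the path, are not covered by these results.
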